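# Optimal Error Exponents for Classifying Spike Trains from a Fixed Number of Training Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spike train experiments often yield long records but few repetitions. We study the two-class problem for Poisson spike trains with unknown intensity functions, when the number $L$ of training trials per class is fixed and the recording time $T$ grows. No smoothness is assumed, and in general the intensities cannot be estimated. For every $L\ge1$ we determine exactly the best error exponent of the conditional risk that can be guaranteed for given long-run statistics of the intensities. A single rule attains this exponent without knowing these statistics, and a strong converse holds. The exponent is positive whenever the Bayes exponent is. One trial per class attains the Bayes exponent if the ratio of the intensities has zero entropy, whereas no finite number of trials does if the entropy is infinite. We also find the exact exponent of the best plug-in rule, and show that it can fall short of the optimum by an arbitrarily large factor.

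## I. Introduction

The response of a neuron to a long stimulus can usually be recorded only a few times. A classifier for such data must therefore be learned from a small number of long realizations of a nonstationary point process.

For known intensities, the Bayes risk obeys bounds of the Bhattacharyya and Chernoff type [3]–[5]. For unknown intensities, Cholaquidis *et al.* [2] and Pawlak, Pabian and Rzepka [1] proved consistency of kernel plug-in rules. The paper [1] treats two separate limits: $T\to\infty$ for the Bayes rule, and $L\to\infty$ with $T$ fixed for the learned rule. It points out that one long realization does not give a consistent intensity estimate. Yet its simulations show the risk of the learned rule falling with $T$ for each fixed $L$. This raises three questions. How fast can the risk fall when $L$ is fixed? When is the Bayes rate attainable? Is the plug-in principle the right one?

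This paper answers these questions in terms of error exponents. Section II specifies the model. Section III states the main result, Theorem 1, which identifies the optimal exponent for every $L$, and compares it with the Bayes exponent. Section IV constructs the optimal rule and determines the limits of plug-in rules. Proofs are collected in the appendices.

Error exponents for classification with training data go back to Ziv [6] and Gutman [7]; see also [8]. That theory concerns stationary sources with finitely many parameters, which the training data determine in the limit. Here the number of unknowns grows as fast as the amount of data.

Several works are closer to our setting. Huang and Meyn [9] found the order of the exponent for sparse samples from large alphabets. Shahrivari and Zlatanov [10] obtained an exponential upper bound from one training vector with non-identically distributed features, provided that the time-averaged class distributions differ. Merhav [11] gave a universal decoder for noisy codebooks, with the error averaged over independently drawn codewords. Greenshtein and Park [12] and Dicker and Zhao [13] proposed linear and nonlinear empirical Bayes classifiers, and [13] observed the advantage of the latter in simulations. To our knowledge, no exact exponent was known for the conditional risk with individual nonstationary intensities.

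Several ideas are borrowed. Selecting a block rule by an estimate of its loss comes from compound decision theory [14] and universal denoising [15]. Our estimate combines cross-validation by thinning [16] with the alternating weights of Good and Toulmin [17]. The duality in Lemma 2 resembles that of mismatched decoding [18], and the use of concentration for strong converses goes back to [19]. The role of zero entropy is suggested by Furstenberg's filtering theorem [20].

A spike train on a bounded interval is a finite set $x$ with $|x|$ points. We write $P_u$ for the law of the Poisson process with intensity $u$, and $\mathbf K(\cdot\|\cdot)$ for the Kullback–Leibler divergence. Logarithms are natural, $T$ runs through the integers, and $(a.s.)$ means with probability one.

## II. Bayes Classification Rule

The classes $\omega_1,\omega_2$ have prior probabilities $\pi_1,\pi_2>0$. A train from class $\omega_i$ has law $P_{\lambda_i}$ and is observed on $[0,T)$. The pair $\lambda=(\lambda_1,\lambda_2)$ is measurable and non-random. As in [1], we assume that for some $\delta<C$,

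**A1:** $\quad 0<\delta\le\lambda_i(t)\le C$ for $i=1,2$ and all $t$.

Let $\Theta$ be the set of such pairs on $\mathbb R$, with the topology of $L^1$ convergence on bounded intervals. It is a Polish space. The values at negative times play no role. Let $\sigma\lambda=\lambda(\cdot+1)$. In place of the convergence of mean rates assumed in [1], we require the convergence of all local statistics.

**A2:** There is a probability measure $\mu$ on $\Theta$ such that, for every bounded continuous $f$,
$$\frac1T\sum_{k=0}^{T-1}f(\sigma^k\lambda)\to\int f\,d\mu .$$

We call $\mu$ the *profile* of $\lambda$. It is shift invariant, and it plays the part of the type of a sequence. Condition A2 holds for periodic and almost periodic pairs. By the ergodic theorem it also holds for almost every path of any stationary process in $\Theta$, which covers responses to a frozen random stimulus.

Throughout, $\Lambda=(\Lambda_1,\Lambda_2)$ has law $\mu$ unless stated otherwise, and $G=\log(\Lambda_1/\Lambda_2)$. For a pair $u=(u_1,u_2)$ put
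$$u^{(s)}=u_1^su_2^{1-s},\qquad J_s(u)=su_1+(1-s)u_2-u^{(s)} .$$

The Bayes rule compares $\sum_{t\in x}\log(\lambda_1(t)/\lambda_2(t))$ with a threshold. Its risk $\mathbf R_T^*$ obeys the following form of Chernoff's theorem [4], [5].

**Lemma 1.** Under A1 and A2,
$$-\frac1T\log\mathbf R_T^*\to\Gamma^*(\mu):=\max_{0\le s\le1}\mathbb E\int_0^1J_s(\Lambda(t))\,dt. \tag{1}$$

**Remark 1.** We have $\Gamma^*>0$ unless $\Lambda_1=\Lambda_2$ almost surely. Some separation of this kind must be added to Theorems 3 and 4 of [1], whose assumptions allow $\lambda_1=\lambda_2$.

## III. The Optimal Exponent: Bounds and Asymptotic Behavior

### A. The Exact Exponent

The training set $\mathbf D_L$ consists of $L$ independent trains from each class. Superposing the trains of class $\omega_i$ gives a Poisson process $Z_i$ with intensity $L\lambda_i$, and we write $Z=(Z_1,Z_2)$. In expectations involving $\Lambda$, the processes $Z_i$ are conditionally independent with intensities $L\Lambda_i$.

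A *rule* $\psi$ is any sequence of measurable decisions $\psi_T$ based on the training trains and the test train on $[0,T)$. As in [1], its performance is measured by the conditional risk
$$\mathbf R_{L,T}(\psi)=\sum_{i=1}^2\pi_iP_{\lambda_i}\{x:\psi_T(\mathbf D_L,x)\ne\omega_i\}.$$

A *score of length $n$* is a measurable function $\varphi(z,x)$ of trains $z=(z_1,z_2)$ and $x$ on $[0,n)$, such that $|\varphi|\le M(1+|x|)$ for some $M$. For $0<s<1$ define
$$
\begin{aligned}
a(\lambda,z)&=-\log\int e^{-(1-s)\varphi(z,x)}P_{\lambda_1}(dx),\\
b(\lambda,z)&=-\log\int e^{s\varphi(z,x)}P_{\lambda_2}(dx),
\end{aligned}\tag{2}
$$
and
$$V_n=\sup_{s,\varphi}\mathbb E\big[s\,a(\Lambda,Z)+(1-s)\,b(\Lambda,Z)\big],\qquad \Gamma_L(\mu)=\sup_{n\ge1}\frac{V_n}{n}. \tag{3}$$

This quantity has a dual description. A *confusion coupling* is a random element $(\Lambda,\Lambda',Z,X)$ on $[0,n)$ in which $(\Lambda,Z)$ and $(\Lambda',Z)$ both have the law described above. Its costs are
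$$K_1=\mathbb E\,\mathbf K\big(\mathrm{Law}(X|\Lambda,Z)\,\|\,P_{\Lambda_1}\big),\qquad K_2=\mathbb E\,\mathbf K\big(\mathrm{Law}(X|\Lambda',Z)\,\|\,P_{\Lambda'_2}\big).$$
Thus two pairs of intensities explain the same training data. The test train imitates class $\omega_1$ of the first pair and class $\omega_2$ of the second.

**Lemma 2.** $V_n$ is the minimum of $\max(K_1,K_2)$ over all confusion couplings on $[0,n)$.

The following is the main result of the paper.

**Theorem 1.** Fix $L\ge1$.

(a) There is a rule $\widehat\psi$, depending only on $L$, such that for every pair $\lambda$ satisfying A1 and A2, with profile $\mu$,
$$\liminf_{T\to\infty}-\frac1T\log\mathbf R_{L,T}(\widehat\psi)\ge\Gamma_L(\mu)\quad(a.s.).$$

(b) For every shift-invariant $\mu$ on $\Theta$ there is a probability measure $\Pi$, carried by the pairs with profile $\mu$, such that for every rule $\psi$ and $\Pi$-almost every $\lambda$,
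$$\limsup_{T\to\infty}-\frac1T\log\mathbf R_{L,T}(\psi)\le\Gamma_L(\mu)\quad(a.s.).$$

(c) If the unit segments of $\Lambda$ are independent under $\mu$, then one can take $\Pi=\mu$, and $\Gamma_L(\mu)=V_1$.

The rule in (b) may be designed for the particular $\mu$ and $\Pi$. Hence $\Gamma_L(\mu)$ is the largest exponent that can be guaranteed on the pairs with profile $\mu$, and nothing is lost by not knowing $\mu$. Parts (b) and (c) are proved in Appendix B. The rule $\widehat\psi$ is defined in Section IV-A and analyzed in Appendix C.

### B. Comparison with the Bayes Exponent

For observations $Y$, put
$$\mathrm{mmse}(Y)=\mathbb E\int_0^1\big(G(t)-\mathbb E[G(t)|Y]\big)^2dt .$$
Let $s$ attain the maximum in (1). Let $X^\circ$ be one further conditionally independent Poisson train, with intensity $\Lambda^{(s)}-\delta/2$. In the next theorem $Z$ and $X^\circ$ are observed on the whole line. The constants $c_1,c_2,c_3$ are positive and depend only on $\delta$ and $C$.

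**Theorem 2.** For every profile and every $L\ge1$,
$$c_1\,\mathrm{mmse}(Z,X^\circ)\le\Gamma^*-\Gamma_L\le c_2\,\mathrm{mmse}(Z). \tag{4}$$
Moreover, $\Gamma_L>0$ whenever $\Gamma^*>0$.

Up to one additional train, the loss due to learning is therefore the error of estimating the log-ratio.

Let $h\in[0,\infty]$ be the Kolmogorov–Sinai entropy of $G$. This is the supremum of the entropy rates of the sequences $(\zeta(\sigma^kG))_k$, over all finite-valued measurable functions $\zeta$ of $G|_{[0,1)}$.

**Theorem 3.** For every profile, $\Gamma_L\to\Gamma^*$ as $L\to\infty$. Furthermore:

(a) $\Gamma^*-\Gamma_L\le c_3h/L$. In particular, $\Gamma_1=\Gamma^*$ if $h=0$.

(b) $\Gamma_L<\Gamma^*$ if $h>(2L+1)C$. In particular, no finite $L$ attains $\Gamma^*$ if $h=\infty$.

Both theorems are proved in Appendix B.

**Example 1.** The main simulations in [1] use sums of two cosines. If the ratio $\lambda_1/\lambda_2$ is almost periodic, then the shift acts on $G$ as an isometry of a compact space, and so $h=0$. The rule $\widehat\psi$ then attains the Bayes exponent from one trial per class. This remains true if both intensities are multiplied by a common gain, however irregular, as long as A1 and A2 hold.

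## IV. Nonparametric Classification Rules

### A. A Universal Classifier

To select a score we must estimate $a$ and $b$, which depend on the unknown $\lambda$. There may be only one trial per class, so no trial can be held out. Instead we use a cross-validation with signed weights.

For a bounded function $F(z,x)$ and $k\ge0$, put
$$U_k(z)=\sum L^{-|y_1|-\dots-|y_k|}\Big(-\frac kL\Big)^{|y_*|}\prod_{j=1}^kF\big((y_0,z_2),y_j\big). \tag{5}$$
The sum runs over all ordered partitions of $z_1$ into possibly empty sets $y_0,y_1,\dots,y_k,y_*$.

**Lemma 3.** For every bounded pair $\lambda$ on $[0,n)$,
$$\mathbb E_\lambda U_k(Z)=\mathbb E_\lambda\Big(\int F(Z,x)P_{\lambda_1}(dx)\Big)^k. \tag{6}$$
Consequently, for every bounded score, every $s$ and every $\epsilon>0$, there are functions $\widehat a(z)$ and $\widehat b(z)$ such that, for all $\lambda$,
$$|\mathbb E_\lambda[\widehat a(Z)-a(\lambda,Z)]|\le\epsilon,\qquad|\mathbb E_\lambda[\widehat b(Z)-b(\lambda,Z)]|\le\epsilon .$$
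They satisfy $|\widehat a|,|\widehat b|\le M^{1+|z_1|+|z_2|}$ for some constant $M$.

In expectation, (5) turns the training set into a training set of the same size together with $k$ fresh test trains.

Call a score *elementary* if it is a rational-valued, finitely supported function of the counts of $z_1,z_2,x$ in the dyadic intervals of one generation. List all quadruples $(n,r,s,\varphi)$ with integers $0\le r<n$, rational $s\in(0,1)$ and an elementary score $\varphi$ of length $n$.

At stage $m$, apply Lemma 3 with $\epsilon=1/m$ to the first $m$ quadruples. Let $M_m\ge\max(m,2)$ bound their values of $n$, $\sup|\varphi|$ and $M$. At time $T$ use the largest $m$ with $M_m\le\log\log T$, and decide arbitrarily if there is none.

For the $j$th quadruple, let $I$ run over the blocks $[k,k+n_j)\subset[0,T)$ with $k\equiv r_j\pmod{n_j}$. A superscript $I$ denotes restriction to $I$, shifted to the origin. Put
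$$\widehat A_j=\sum_I\widehat a_j(Z^I),\qquad\widehat B_j=\sum_I\widehat b_j(Z^I).$$
The rule $\widehat\psi$ selects the index $j\le m$ that maximizes $s_j\widehat A_j+(1-s_j)\widehat B_j$. It assigns the test train $X$ to $\omega_1$ if and only if
$$\sum_I\varphi_j(Z^I,X^I)\ge\widehat A_j-\widehat B_j. \tag{7}$$

### B. Plug-in Classifiers

Call a rule *linear* if it decides $\omega_1$ exactly when
$$\sum_{t\in X}\widehat g_T(t)\ge\widehat\tau_T. \tag{8}$$
Here the real-valued function $\widehat g_T$ and the threshold $\widehat\tau_T$ depend on $\mathbf D_L$ in any measurable way. Substituting any positive intensity estimates into the Bayes rule gives a linear rule. This includes the kernel rules of [1], [2], with any choice of bandwidths, whenever their estimates are positive.

Let $m_i(t)=\mathbb E[\Lambda_i(t)|Z]$, with $Z$ observed on the whole line, and put
$$\Gamma_L^{\rm lin}(\mu)=\max_{0\le s\le1}\mathbb E\int_0^1J_s(m_1(t),m_2(t))\,dt. \tag{9}$$

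**Theorem 4.** Parts (a) and (b) of Theorem 1 hold within the class of linear rules, with the same $\Pi$ and with $\Gamma_L^{\rm lin}$ in place of $\Gamma_L$.

Thus the best plug-in exponent is the Chernoff information between the posterior mean intensities. We compare it with $\Gamma_L$ in a simple model.

**Example 2.** Call $\mu$ *binned* if $\Lambda$ is constant on each interval $[k,k+1)$, and its values on different intervals are independent and identically distributed. This describes the response to a frozen white-noise stimulus. Theorem 1(c) applies, so the converses in Theorems 1 and 4 hold for almost every stimulus.

**Theorem 5.** Fix $L\ge1$.

(a) For every binned profile in which $\Lambda_1/\Lambda_2$ is not almost surely constant,
$$0<\Gamma_L^{\rm lin}<\Gamma_L<\Gamma^* .$$

(b) The ratio $\Gamma_L/\Gamma_L^{\rm lin}$ is unbounded over binned profiles, where $\delta$ and $C$ may vary with the profile.

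Theorems 4 and 5 are proved in Appendix D. The reason for the gap is that the intensities remain uncertain after training. Coincidences among the test spikes then carry information, which (8) cannot use.

## V. Concluding Remarks

We have found the optimal error exponent for learning to classify Poisson spike trains from any fixed number of trials, and a rule that attains it universally. Whether it equals the Bayes exponent depends on how well the intensity ratio can be recovered. Plug-in rules are in general strictly suboptimal.

The results concern the conditional risk. The risk averaged over training sets is also affected by rare training sets, and its exponent is not determined here. Formula (3) involves all block lengths, except in cases such as Theorem 1(c) and $h=0$. We make no claim about the computational efficiency of $\widehat\psi$ or its speed of convergence. Finally, Lemma 3 uses the Poisson property in an essential way, and the corresponding question for self-exciting processes remains open.

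## Appendix A

This appendix collects the facts used in the proofs.

**(F1) Poisson formulas** [21]. The density of $P_u$ with respect to the unit-rate process is $e^{\int(1-u)}\prod_{t\in x}u(t)$. Under $P_u$,
$$\mathbb Ee^{\sum_{t\in X}f(t)}=e^{\int(e^f-1)u},\qquad\mathbb E\sum_{t\in X}f(t,X\setminus\{t\})=\int\mathbb Ef(t,X)\,u(t)\,dt .$$
The second identity is Mecke's formula. The total variation distance between $P_u$ and $P_v$ is at most $\int|u-v|$. Also
$$\mathbf K(P_u\|P_v)=\int d(u,v),\qquad d(u,v)=u\log(u/v)-u+v\le(u-v)^2/v .$$

**(F2) Tilting.** Let $c(s)=\int J_s(u)$, where $u\in[\delta,C]^2$ is integrated against a finite measure. Then $c$ has a maximizer with
$$c'(s)=0,\qquad\min(s,1-s)\ge s_0:=\frac1{1+\sqrt{C/\delta}},\qquad\int d(u^{(s)},u_i)=c(s)\quad(i=1,2).$$

To see this, let $v=\int\log^2(u_1/u_2)$. If $v=0$, take $s=1/2$. Otherwise $c(0)=c(1)=0$ and $\delta v\le-c''\le Cv$, so the maximizer is interior. Taylor's formula at the maximizer gives $\delta s^2\le2c(s)/v\le C(1-s)^2$, and the same with $s$ and $1-s$ exchanged. The last claim follows from
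$$d(u^{(s)},u_1)=J_s+(1-s)\partial_sJ_s,\qquad d(u^{(s)},u_2)=J_s-s\,\partial_sJ_s .$$

**(F3) Sums.** Consider a sum of at most $T$ independent variables whose fourth moments are bounded by $T^{o(1)}$. Its fourth central moment is at most $T^{2+o(1)}$. So it lies within $T^{0.9}$ of its mean, except with probability $T^{-1.6+o(1)}$. By the Borel–Cantelli lemma this holds almost surely for all large $T$, even for $T^{o(1)}$ such sums simultaneously.

**(F4) Change of measure.** Let $X$ have law $Q\ll P$, and let $\ell=\log(dQ/dP)(X)$. Then $Q(X\in A,\ \ell\le y)\le e^yP(A)$. Hence the event
$$\{X\in A,\ \ \ell\le y,\ \ P(A)\le e^{-y-\epsilon T}\}$$
has probability at most $e^{-\epsilon T}$. We apply this conditionally, with $P,Q,A,y$ depending on the conditioning variables.

**(F5) Approximation of scores.** The supremum in (3) is unchanged if $s$ is rational and $\varphi$ is elementary.

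Indeed, truncation and dominated convergence reduce the problem to bounded scores. Let $\nu$ be the law of three independent unit-rate trains on $[0,n)$. Dyadic counts generate the Borel $\sigma$-field, so every bounded score is a $\nu$-almost everywhere limit of uniformly bounded elementary scores. Since $\nu$ dominates all the laws involved, dominated convergence applies again.

**(F6) Linear scores.** If $\varphi(z,x)=\sum_{t\in x}\widehat g(t;z)$ with $\widehat g$ bounded, then (F1) gives
$$a=\int_0^n\lambda_1\big(1-e^{-(1-s)\widehat g}\big),\qquad b=\int_0^n\lambda_2\big(1-e^{s\widehat g}\big). \tag{10}$$
Let $m_i^n(t)$ be the conditional mean of $\Lambda_i(t)$ given $Z$ on $[0,n)$. The choice $\widehat g=\log(m_1^n/m_2^n)$ yields
$$\mathbb E[sa+(1-s)b]=\mathbb E\int_0^nJ_s(m^n(t))\,dt. \tag{11}$$

## Appendix B

**Proof of Lemma 1.** Choose $s$ as in (F2) for $c_T(s)=\int_0^TJ_s(\lambda)$. Let $f_1,f_2$ be the class densities, and let $W=\log(f_1/f_2)$. Under $P_{\lambda^{(s)}}$, the variable $W$ has mean $-c_T'(s)=0$ and variance $O(T)$. Moreover,
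$$\int\min(f_1,f_2)=e^{-c_T(s)}\int\min\big(e^{(1-s)W},e^{-sW}\big)\,dP_{\lambda^{(s)}} .$$
The last integrand lies between $e^{-|W|}$ and $1$. Jensen's inequality therefore gives $-\log\mathbf R_T^*=\max_sc_T(s)+O(\sqrt T)$. The functions $c_T/T$ are uniformly Lipschitz, and they converge pointwise by A2. This proves (1). ∎

**Proof of Lemma 2.** Let $\mathbf P_i$ be the law of $(\Lambda,Z,X)$ when $X$ has conditional law $P_{\Lambda_i}$. A conditional law of $X$ with finite cost corresponds to a density $q_i\ge0$ with respect to $\mathbf P_i$ that has conditional mean one given $(\Lambda,Z)$. Its cost is $K_i=\int q_i\log q_i\,d\mathbf P_i$.

Let $w\in L^1(\nu)$ be the density of $(Z,X)$ under $q_1\mathbf P_1$ minus its density under $q_2\mathbf P_2$. A confusion coupling of finite cost gives a pair with $w=0$. Conversely, such a pair gives a coupling, by making $\Lambda$ and $\Lambda'$ conditionally independent given $(Z,X)$.

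Apply the Gibbs formula $-\log\int e^{-f}dP=\min_Q\{\mathbf K(Q\|P)+\int f\,dQ\}$ to both terms of (2). For bounded $\varphi$ we obtain
$$\mathbb E[sa+(1-s)b]=\min_{q_1,q_2}\Big\{sK_1+(1-s)K_2+s(1-s)\int\varphi w\,d\nu\Big\}. \tag{12}$$
Hence $V_n\le\max(K_1,K_2)$ for every coupling. In particular $V_n<\infty$.

For the reverse inequality, let $\mathcal C\subset\mathbb R^2\times L^1(\nu)$ consist of all $(r_1,r_2,w)$ that arise from a pair $(q_1,q_2)$ with $K_i\le r_i$. This set is convex.

It is also closed. The densities with $K_i\le r$ form a convex, norm-closed and uniformly integrable set, which is weakly sequentially compact by the Dunford–Pettis theorem. The map $(q_1,q_2)\mapsto w$ is bounded and linear, and so it preserves weak limits.

Suppose that $(V_n,V_n,0)\notin\mathcal C$. By the Hahn–Banach theorem there are numbers $\alpha_1,\alpha_2$ and a bounded function $f$ with
$$\inf_{\mathcal C}\Big\{\alpha_1r_1+\alpha_2r_2+\int fw\,d\nu\Big\}>(\alpha_1+\alpha_2)V_n .$$
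The $r_i$ can be increased within $\mathcal C$, so $\alpha_i\ge0$. Since $r_i\ge0$ on $\mathcal C$, the strict inequality survives a small increase of both $\alpha_i$. After rescaling we may thus assume $\alpha_1=s\in(0,1)$ and $\alpha_2=1-s$. Then (12) with $\varphi=f/(s(1-s))$ contradicts the definition of $V_n$. ∎

**Proof of Theorem 1(b) and (c).**

*Step 1: bounded couplings.* We claim that for every $n$ and $\eta>0$ there are a coupling and a constant $N$ such that
$$|X|\le N,\qquad q_1,q_2\le N,\qquad K_1,K_2\le V_n+\eta. \tag{13}$$

Take an optimal coupling, and replace $X$ by the empty train whenever
$$\max\{|X|,\ q_1(\Lambda,Z,X),\ q_2(\Lambda',Z,X)\}>N .$$
The result is again a confusion coupling. Its densities satisfy $\tilde q_i\le q_i\mathbf 1(q_i\le N)$ at nonempty trains, and $\tilde q_i\le e^{Cn}$ at the empty train.

As $N\to\infty$, the probability of a replacement tends to zero, so $\tilde q_i\to q_i$ in $L^1(\mathbf P_i)$. Also
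$$-1/e\le\tilde q_i\log\tilde q_i\le q_i\log^+q_i+Cne^{Cn}.$$
By dominated convergence the costs converge, which proves (13).

*Step 2: the measure $\Pi$.* Take $\eta=1$, with constants $N_n\ge n$ that increase with $n$. Choose lengths $n_k\uparrow\infty$ so slowly that $N_{n_k}\le N_1+\log k$. Concatenate independent couplings of lengths $n_1,n_2,\dots$ to obtain $(\Lambda,\Lambda',Z,X)$ on $[0,\infty)$. Let $\Pi$ be the law of this $\Lambda$, extended by a constant to negative times.

Assign each point of $Z_i$ independently and uniformly to one of $L$ trials, and call the result $\mathbf D$. Given $\Lambda$, this is a training set for $\Lambda$. The pairs $(\Lambda,\mathbf D)$ and $(\Lambda',\mathbf D)$ have the same law.

The interval $[0,T)$ meets $o(T)$ blocks, each of length $O(\log T)$. Let $f$ be bounded and continuous, and let it depend only on $[-p,p)$. For all but $o(T)$ indices $j<T$, the window $[j-p,j+p)$ lies inside one block, and then $\mathbb Ef(\sigma^j\Lambda)=\int f\,d\mu$. Grouping these terms by blocks and applying (F3) gives the limit in A2 for $f$, almost surely. Countably many such functions determine weak convergence on $\Theta$. So $\Lambda$ has profile $\mu$ almost surely.

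*Step 3: one of two errors is large.* Fix a rule and $\epsilon>0$. Work on the union of the blocks that meet $[0,T)$. Let $\mathcal X_T$ be the set of trains with at most $N_{n_k}$ points in block $k$, for every $k$, and put
$$\rho_i(\lambda,\mathbf D)=P_{\lambda_i}\{x\in\mathcal X_T:\psi_T(\mathbf D,x)\ne\omega_i\}.$$

Let $\ell_i$ be the sum of the variables $\log q_i$ over these blocks. Then $\ell_1$ is the log-density of $X$ given $(\Lambda,\mathbf D)$ with respect to $P_{\Lambda_1}$. Likewise, $\ell_2$ is its log-density given $(\Lambda',\mathbf D)$ with respect to $P_{\Lambda_2'}$. By (13),
$$\mathbb E\ell_i\le\sum_k(V_{n_k}+1)\le T\Gamma_L+o(T).$$
Each summand of $\ell_i$ is at most $\log N_{n_k}$, and is below $-y$ with probability at most $e^{-y}$. So (F3) gives $\ell_i\le T(\Gamma_L+\epsilon)$ for all large $T$.

The train $X$ belongs to $\mathcal X_T$, and the rule must assign it to one of the two classes. By (F4) and the Borel–Cantelli lemma, almost surely for all large $T$,
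$$\max\{\rho_1(\Lambda,\mathbf D),\ \rho_2(\Lambda',\mathbf D)\}\ge e^{-T(\Gamma_L+2\epsilon)}. \tag{14}$$

*Step 4: passing from $\Lambda'$ to $\Lambda$.* By (F1), changing $\lambda$ on block $k$ changes the log-density of $P_{\lambda_2}$ on $\mathcal X_T$ by at most
$$Cn_k+N_{n_k}\log(C/\delta)=O(\log T).$$
Thus either $\rho_2(\cdot,\mathbf D)$ vanishes identically, or its logarithm changes by $O(\log T)$ when one block is changed.

McDiarmid's inequality [22] states that a function of independent variables, which changes by at most $d_k$ when the $k$th variable is changed, deviates from its mean by more than $y$ with probability at most $2\exp(-2y^2/\sum d_k^2)$.

Given $\mathbf D$, the blocks of $\Lambda$ are independent, and $\Lambda'$ has the same conditional law as $\Lambda$. Apply the inequality to $\log\rho_2(\Lambda,\mathbf D)$ and to $\log\rho_2(\Lambda',\mathbf D)$, with $y=T^{0.9}$. Their conditional means agree. Hence, almost surely for all large $T$,
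$$\rho_2(\Lambda,\mathbf D)\ge e^{-2T^{0.9}}\rho_2(\Lambda',\mathbf D).$$
Together with (14), this bounds the risk at $\Lambda$ from below:
$$\mathbf R_{L,T}(\psi)\ge\min(\pi_1,\pi_2)\,e^{-T(\Gamma_L+2\epsilon)-2T^{0.9}} .$$
Letting $\epsilon\downarrow0$ along a sequence and using Fubini's theorem proves (b).

For (c), repeat the argument with $n_k=1$ and arbitrarily small $\eta$. The concatenation then has law $\mu$ on $[0,\infty)$, and we obtain (b) with $V_1$ in place of $\Gamma_L$. Part (a), proved independently in Appendix C, now forces $\Gamma_L\le V_1$. The reverse inequality holds by (3). ∎

**Proof of Theorem 2.** Let $\kappa=\log(C/\delta)$, and choose $s$ in (1) as in (F2).

*Upper bound.* Use the linear score in which $\widehat g(t)$ is the conditional mean of $G(t)$ given $Z$ on $[0,n)$. Put $v=\widehat g-G$, so that $|v|\le2\kappa$. By (10),
$$sa+(1-s)b=\int_0^nJ_s(\Lambda)-\int_0^n\Lambda^{(s)}\big(se^{-(1-s)v}+(1-s)e^{sv}-1\big).$$
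The last bracket and its derivative vanish at $v=0$, so the last integrand is at most $c_2v^2$. Stationarity and martingale convergence give $n^{-1}\mathbb E\int_0^nv^2\to\mathrm{mmse}(Z)$.

*Lower bound.* We construct a confusion coupling on $[0,n)$. Given $(Z,X^\circ)$ on this interval, let $\Lambda'$ be a conditionally independent copy of $\Lambda$, with log-ratio $G'$. Put
$$e_n=\mathbb E\int_0^n\mathrm{Var}\big(G(t)\,\big|\,(Z,X^\circ)|_{[0,n)}\big)\,dt\ge n\,\mathrm{mmse}(Z,X^\circ).$$
Then
$$\mathbb E\int G(G-G')=e_n,\qquad\mathbb E\int G'(G-G')=-e_n,\qquad\mathbb E\int(G-G')^2=2e_n. \tag{15}$$

Let $\theta=\min\{s_0/4,1/(4\kappa)\}$. Given all these variables, let $X^+$ be Poisson with intensity $\frac\delta2\big(1+\theta(G-G')\big)$. Set $X=X^\circ\cup X^+$. We have
$$K_1=\mathbb E\,\mathbf K\big(\mathrm{Law}(X|\Lambda,Z)\,\|\,P_{\Lambda^{(s)}}\big)+\mathbb E\log\frac{dP_{\Lambda^{(s)}}}{dP_{\Lambda_1}}(X). \tag{16}$$

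The law $P_{\Lambda^{(s)}}$ is the image of $P_{\Lambda^{(s)}-\delta/2}\otimes P_{\delta/2}$ under superposition. By data processing, the chain rule, convexity of the divergence and (F1), the first term of (16) is at most
$$\frac\delta2\theta^2\,\mathbb E\int(G-G')^2=\delta\theta^2e_n .$$
The logarithm in the second term equals $\int(\Lambda_1-\Lambda^{(s)})-(1-s)\sum_{t\in X}G(t)$. By (F2) and (15), its mean is $n\Gamma^*-(1-s)\delta\theta e_n/2$.

The triple $(\Lambda',Z,X^\circ)$ has the same law as $(\Lambda,Z,X^\circ)$, so the same computation applies to $K_2$. There the logarithm is $\int(\Lambda_2'-\Lambda'^{(s)})+s\sum_{t\in X}G'(t)$, with mean $n\Gamma^*-s\delta\theta e_n/2$. Therefore
$$\max(K_1,K_2)\le n\Gamma^*-\delta\theta s_0e_n/4 .$$
Lemma 2 gives the lower bound in (4), with $c_1=\delta\theta s_0/4$.

*Positivity.* By (11), $\Gamma_L\ge\mathbb E\int_0^1J_{1/2}(m^1)$. If this expectation is zero, then $m_1^1=m_2^1$. In that case, for every interval $I\subset[0,1)$,
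$$L\,\mathbb E\Big(\int_I(\Lambda_1-\Lambda_2)\Big)^2=\mathbb E\Big[\big(|Z_1\cap I|-|Z_2\cap I|\big)\int_I(\Lambda_1-\Lambda_2)\Big]=0. \tag{17}$$
The first equality follows by conditioning on $\Lambda$, and the second by conditioning on $Z$ on $[0,1)$. Thus $\Lambda_1=\Lambda_2$ and $\Gamma^*=0$. ∎

**Proof of Theorem 3.** For (a) we use the argument of Barron and Cover [23]. Quantize each unit segment of $G$ by the same finite codebook of functions bounded by $\kappa$, with mean integrated squared error at most $\epsilon$. Let $Y$ be the resulting word on $[0,n)$. For a word $y$, let $p_y=\mathbf P(Y=y)$, and let $g_y$ be the corresponding function.

Let $f$ be the density of $Z$ given $\Lambda$. Let $f_y$ be the density obtained from the intensities
$$L(\Lambda_1+\Lambda_2)\frac{e^{g_y}}{1+e^{g_y}},\qquad L(\Lambda_1+\Lambda_2)\frac1{1+e^{g_y}} .$$
The ratios $f_y/f_{y'}$ do not involve $\Lambda$. So a maximizer $\widehat Y$ of $p_y^2f_y(Z)$ can be computed from $Z$ alone.

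Define $H_y$ by $e^{-H_y}=\mathbb E[\sqrt{f_y/f}\,|\Lambda]$. By (F1), $H_y$ is half the sum of the squared $L^2$ distances between the square roots of the corresponding intensities. Consequently, with $c,c'>0$ depending only on $\delta$ and $C$,
$$H_y\ge cL\int_0^n(g_y-G)^2,\qquad\mathbf K(f\|f_y)\le c'L\int_0^n(g_y-G)^2 .$$

Bounding one term by the sum over all $y$ gives $\mathbb E\big[p_{\widehat Y}\sqrt{f_{\widehat Y}/f}\,e^{H_{\widehat Y}}\big]\le1$. By Jensen's inequality and the definition of $\widehat Y$,
$$\mathbb EH_{\widehat Y}\le\mathbb E\Big[\log\frac1{p_Y}+\frac12\log\frac f{f_Y}\Big]\le\mathrm H(Y)+c'Ln\epsilon ,$$
where $\mathrm H$ denotes Shannon entropy. The left side is at least $cLn\,\mathrm{mmse}(Z)$. Letting $n\to\infty$ yields
$$c\,\mathrm{mmse}(Z)\le h_\epsilon/L+c'\epsilon ,$$
where $h_\epsilon\le h$ is the entropy rate of the quantized sequence, which is finite. In view of (4), letting $\epsilon\to0$ proves (a). Letting first $L\to\infty$ and then $\epsilon\to0$ proves $\Gamma_L\to\Gamma^*$.

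For (b), suppose that $\Gamma_L=\Gamma^*$. By (4), $G$ is a function of $(Z,X^\circ)$. Let $Y_k=\zeta(\sigma^kG)$ with $\zeta$ as in the definition of $h$, and let $O_n$ be the restriction of $(Z,X^\circ)$ to $[0,n)$. Martingale convergence and stationarity give $\sum_{k<n}\mathrm H(Y_k|O_n)=o(n)$.

The mutual information between $\Lambda$ and $O_n$ is at most the mean divergence of $\mathrm{Law}(O_n|\Lambda)$ from any fixed law. Take independent homogeneous processes with rates $LC$, $LC$ and $C$. Since $d(u,C)\le C$ for $0<u\le C$, we obtain
$$\mathrm H(Y_0,\dots,Y_{n-1})\le(2L+1)Cn+o(n).$$
Hence $h\le(2L+1)C$. ∎

## Appendix C

**Proof of Lemma 3.** Let $\tau=\int_0^n\lambda_1$ and $\mathsf M_u=e^{\int u}P_u$. On trains with $l$ points, $\mathsf M_u$ is given by $\frac1{l!}\prod_{j=1}^lu(t_j)\,dt_j$. The number of ordered partitions with prescribed sizes is a multinomial coefficient. Therefore
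$$\mathbb E_\lambda\sum f(y_0,\dots,y_k,y_*)=e^{-L\tau}\int f\,d\mathsf M_{L\lambda_1}^{\otimes(k+2)},$$
where the sum is over the ordered partitions of $Z_1$.

Apply this to (5), with $z_2$ fixed. All sums converge absolutely, because the absolute values of the terms in (5) add up to at most
$$(\sup|F|)^k(1+2k/L)^{|z_1|}. \tag{18}$$
Now
$$e^{-L\tau}\mathsf M_{L\lambda_1}=P_{L\lambda_1},\qquad L^{-|y|}\mathsf M_{L\lambda_1}(dy)=e^\tau P_{\lambda_1}(dy),\qquad\int\Big(-\frac kL\Big)^{|y|}\mathsf M_{L\lambda_1}(dy)=e^{-k\tau}.$$
The factors $e^{k\tau}$ and $e^{-k\tau}$ cancel, and (6) follows.

Next take $F=e^{-(1-s)\varphi}$. The integral $\int F\,dP_{\lambda_1}$ lies in a fixed compact interval of $(0,\infty)$. Choose a polynomial $\sum_k\beta_ky^k$ that is within $\epsilon$ of $-\log y$ on this interval, and put $\widehat a=\sum_k\beta_kU_k$. The claims about $\widehat a$ follow from (6) and (18). For $\widehat b$, partition $z_2$ instead and take $F=e^{s\varphi}$. ∎

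**Proof of Theorem 1(a).** Let $A_j=\sum_Ia_j(\lambda^I,Z^I)$ and $B_j=\sum_Ib_j(\lambda^I,Z^I)$. The stage $m$ tends to infinity with $T$, and $M:=M_m\le\log\log T$.

For $j\le m$, each of $A_j,B_j,\widehat A_j,\widehat B_j$ is a sum of independent variables. Their fourth moments are at most
$$M^4\exp(2LCM^5)=T^{o(1)}.$$
By Lemma 3 and (F3), almost surely for all large $T$,
$$\Delta_T:=\max_{j\le m}\max\{|\widehat A_j-A_j|,\ |\widehat B_j-B_j|\}\le T/m+2T^{0.9}=o(T).$$

Condition on the training set, and omit the selected index from the notation. The left side $S$ of (7) is a sum of independent terms. By (2) and Markov's inequality,
$$P_{\lambda_1}(S<\widehat A-\widehat B)\le e^{(1-s)(\widehat A-\widehat B)-A},\qquad P_{\lambda_2}(S\ge\widehat A-\widehat B)\le e^{-s(\widehat A-\widehat B)-B}.$$
Both bounds are at most $\exp\{-s\widehat A-(1-s)\widehat B+\Delta_T\}$. By the choice of the index,
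$$-\log\mathbf R_{L,T}(\widehat\psi)\ge\max_{j\le m}\{s_jA_j+(1-s_j)B_j\}-2\Delta_T. \tag{19}$$

Fix $n$, a rational $s$ and an elementary score $\varphi$ of length $n$. The function
$$f(\lambda)=\mathbb E_\lambda[sa(\lambda,Z)+(1-s)b(\lambda,Z)]$$
is bounded, and it is continuous on $\Theta$ by the total variation bound in (F1). For large $T$, all $n$ offsets of $(n,s,\varphi)$ occur among the first $m$ quadruples. By (F3) and A2, their values of $sA_j+(1-s)B_j$ add up to
$$\sum_{k=0}^{T-n}f(\sigma^k\lambda)+o(T)=T\int f\,d\mu+o(T)\quad(a.s.).$$
So the maximum in (19) is at least $(T/n)\int f\,d\mu-o(T)$. Taking the supremum over the countably many $(n,s,\varphi)$ and using (F5) completes the proof. ∎

## Appendix D

**Proof of Theorem 4.**

*Achievability.* Run the construction of Section IV-A with linear scores. Let $\widehat g(t;z)$ range over the rational-valued, finitely supported functions of the dyadic counts of $z$ and of the dyadic interval containing $t$. In place of Lemma 3 use
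$$\widehat a(z)=\frac1L\sum_{t\in z_1}\Big(1-e^{-(1-s)\widehat g(t;\,z_1\setminus\{t\},\,z_2)}\Big)$$
and the analogous $\widehat b$. They are unbiased by (10) and Mecke's formula. Let $M_m$ bound $|a|$ and $|b|$ instead of $|\varphi|$.

The resulting rule is linear, and the proof of Theorem 1(a) applies to it. As in (F5), the countable family approximates every bounded $\widehat g$. By (11), the exponent is at least $n^{-1}\mathbb E\int_0^nJ_s(m^n)$ for all $n$ and $s$. Stationarity and martingale convergence give (9) as $n\to\infty$.

*Converse.* Let $(\Lambda,\mathbf D)$ be as in Step 2 of the proof of Theorem 1(b), and put $\bar m_i(t)=\mathbb E[\Lambda_i(t)|\mathbf D]$. On each block, $\bar m$ depends only on the training spikes in that block.

The function $J_s$ is convex. By Jensen's inequality, the mean of $\int J_s(\bar m)$ over any interval $[k,k+1)$ is at most $\Gamma_L^{\rm lin}$. Applying (F3) for rational $s$ and using Lipschitz continuity in $s$, we get
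$$c_T:=\max_s\int_0^TJ_s(\bar m)\le T\Gamma_L^{\rm lin}+o(T)\quad(a.s.). \tag{20}$$
Choose the maximizer $s$ as in (F2), and put $r_i=\bar m^{(s)}/\bar m_i$.

Fix a linear rule and $0<\epsilon<1$. Since $\widehat g_T$ may be unbounded, we set its largest values apart. Choose $\gamma\ge0$ and a set $H\subset[0,T)$ of measure $\epsilon T$, such that $|\widehat g_T|\ge\gamma$ on $H$ and $|\widehat g_T|\le\gamma$ off $H$. Breaking ties by time makes this choice measurable in $\mathbf D$. Let $H^+=H\cap\{\widehat g_T\ge0\}$ and $H^-=H\setminus H^+$.

Given $(\Lambda,\mathbf D)$, generate two Poisson trains with the following intensities.

| Train | off $H$ | on $H^+$ | on $H^-$ |
|---|---|---|---|
| $X_1$ | $r_1\Lambda_1$ | $0$ | $\Lambda_1$ |
| $X_2$ | $r_2\Lambda_2$ | $\Lambda_2$ | $0$ |

Let $S_i=\sum_{t\in X_i}\widehat g_T(t)$. Let $\ell_i$ be the log-density of $X_i$ given $(\Lambda,\mathbf D)$ with respect to $P_{\Lambda_i}$.

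Now condition on $\mathbf D$ alone. The blocks are independent, and the following hold.

- The parts of $S_1$ and $S_2$ off $H$ have the same mean, $\int_{H^c}\widehat g_T\bar m^{(s)}$, and each point there contributes at most $\gamma$ in absolute value.
- Each point of $X_1$ or $X_2$ in $H$ contributes at least $\gamma$ to $S_2-S_1$. The mean number of such points is at least $\delta\epsilon T$.
- The mean of $\ell_i$ is at most $\int_{H^c}d(\bar m^{(s)},\bar m_i)+C\epsilon T$. By (F2), this is at most $c_T+C\epsilon T$.

Apply (F3) conditionally, dividing the sums off $H$ by $\gamma$ when $\gamma>0$. The moment bounds are uniform in $\mathbf D$. Thus, almost surely for all large $T$,
$$S_2-S_1\ge\gamma(\delta\epsilon T-4T^{0.9})\ge0,\qquad\ell_i\le c_T+C\epsilon T+T^{0.9}.$$

If $S_2\ge S_1$, then (8) assigns $X_1$ to $\omega_2$ or $X_2$ to $\omega_1$, whatever the threshold. By (F4) and the Borel–Cantelli lemma, almost surely for all large $T$,
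$$\mathbf R_{L,T}\ge\min(\pi_1,\pi_2)\exp\{-c_T-(C+1)\epsilon T-T^{0.9}\}.$$
Use (20) and let $\epsilon\downarrow0$. ∎

**Proof of Theorem 5.** We work on one bin, where $\Lambda_1,\Lambda_2$ are random numbers. Write $\mathrm{Po}(j;u)=e^{-u}u^j/j!$.

(a) The argument (17) shows that $\Gamma_L^{\rm lin}>0$. The posterior law of $\Lambda$ given $(Z,X^\circ)$ is equivalent to its prior law. Hence $\mathrm{mmse}(Z,X^\circ)>0$, and $\Gamma_L<\Gamma^*$ by (4).

Let $s\in(0,1)$ attain (9), and let $\varphi_0=|x|\log(m_1/m_2)$. By (11) this score has value $\Gamma_L^{\rm lin}$. Suppose that $\Gamma_L=\Gamma_L^{\rm lin}$. Then the value of the score
$$\varphi_0+\eta\,\mathbf 1(|z_1|=k_1,\ |z_2|=k_2,\ |x|=j)$$
is maximal at $\eta=0$. Differentiating (2) at $\eta=0$ gives, for all $k_1,k_2,j$,
$$\mathbb E\big[\mathrm{Po}(j;\Lambda_1m^{(s)}/m_1)\,\big|\,k_1,k_2\big]=\mathbb E\big[\mathrm{Po}(j;\Lambda_2m^{(s)}/m_2)\,\big|\,k_1,k_2\big].$$

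A mixed Poisson law determines its mixing law. So $\Lambda_1/m_1$ and $\Lambda_2/m_2$ have the same conditional law, and in particular the same essential supremum. The posterior is equivalent to the prior, and therefore
$$\frac{m_1}{m_2}=c:=\frac{\operatorname{ess\,sup}\Lambda_1}{\operatorname{ess\,sup}\Lambda_2}\qquad\text{for all }k_1,k_2 .$$
As in (17),
$$L\,\mathbb E(\Lambda_1-c\Lambda_2)^2=\mathbb E\big[(|Z_1|-c|Z_2|)(\Lambda_1-c\Lambda_2)\big]=0 .$$
This contradicts the assumption that the ratio is not constant.

(b) Fix $k\ge1$. Let $B$ be binomial with parameters $(k,1/2)$, and put $\xi=1+B$ and $f=(-1)^B$. By the formula for $k$th differences, $\mathbb Ef\xi^j=0$ for $0\le j<k$, and $\mathbb Ef\xi^k\ne0$. Set
$$\Lambda_1=w(\xi+\epsilon f),\qquad\Lambda_2=w(\xi-\epsilon f),\qquad\beta=\frac{(\mathbb Ef\xi^k)^2}{\mathbb E\xi^{k+1}}>0 .$$
We let first $\epsilon\to0$ and then $w\to0$. Given $\xi$, the count $N=|Z_1|+|Z_2|$ is Poisson with mean $2Lw\xi$.

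Uniformly in $Z$ and $s$,
$$J_s(m)=\frac{s(1-s)(m_1-m_2)^2}{m_1+m_2}\,(1+O(\epsilon)).$$
At $\epsilon=0$ the count $N$ is sufficient for $\xi$. Dominated convergence therefore gives
$$\lim_{\epsilon\to0}\frac{\Gamma_L^{\rm lin}}{\epsilon^2}=\frac w2\sum_{j\ge0}\frac{\big(\mathbb E[f\,\mathrm{Po}(j;2Lw\xi)]\big)^2}{\mathbb E[\xi\,\mathrm{Po}(j;2Lw\xi)]}=\frac{\beta w^{k+1}}{2\,k!}\big((2L)^k+O(w)\big). \tag{21}$$
Here the term $j=k$ gives the main contribution. A term with $j<k$ is $O(w^{2k-j})$, by the vanishing moments. The terms with $j>k$ add up to $O(w^{k+1})$.

To bound $\Gamma_L$ from below, let
$$p_\epsilon(j,i)=\mathbb E\big[\mathrm{Po}(j;2Lw\xi)\,\mathrm{Po}(i;w(\xi+\epsilon f))\big].$$
Use $s=1/2$ and the score $\log(p_\epsilon/p_{-\epsilon})(N,|x|)$. Jensen's inequality in (3) gives
$$\Gamma_L\ge-\log\sum_{j,i}\sqrt{p_\epsilon p_{-\epsilon}}\ge\frac12\sum_{j,i}\big(\sqrt{p_\epsilon}-\sqrt{p_{-\epsilon}}\big)^2 .$$

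Keep only the terms with $i+j=k+1$ and $i\ge1$. For these terms, as $w\to0$,
$$p_0\sim\frac{(2L)^jw^{k+1}}{i!\,j!}\,\mathbb E\xi^{k+1},\qquad\partial_\epsilon p_\epsilon\big|_{\epsilon=0}\sim\frac{(2L)^jw^{k+1}}{i!\,j!}\,i\,\mathbb Ef\xi^k .$$
Using $i^2\ge i$ and the binomial theorem, we obtain
$$\liminf_{\epsilon\to0}\frac{\Gamma_L}{\epsilon^2}\ge\frac12\sum_{\substack{i+j=k+1\\ i\ge1}}\frac{(\partial_\epsilon p_\epsilon|_{\epsilon=0})^2}{p_0}\ge\frac{\beta w^{k+1}}{2\,k!}\big((2L+1)^k-o(1)\big).$$
Comparison with (21) shows that $\Gamma_L/\Gamma_L^{\rm lin}$ can exceed any number below $\big(1+\frac1{2L}\big)^k$. Since $k$ is arbitrary, the ratio is unbounded. ∎

## References

[1] M. Pawlak, M. Pabian and D. Rzepka, "Bayes risk consistency of nonparametric classification rules for spike trains data," arXiv:2308.04796, 2023.

[2] A. Cholaquidis, L. Forzani, P. Llop and L. Moreno, "On the classification problem for Poisson point processes," arXiv:1512.06809, 2015.

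[3] X. Rong and V. Solo, "On the error rate for classifying point processes," *Proc. IEEE Conf. Decision and Control*, 2021.

[4] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, vol. 23, 1952.

[5] V. Kanišauskas and K. Kanišauskienė, "Asymptotics of error probabilities of optimal tests," *Theory Stoch. Process.*, vol. 25, no. 2, 2020.

[6] J. Ziv, "On classification with empirically observed statistics and universal data compression," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[7] M. Gutman, "Asymptotically optimal classification for multiple tests with empirically observed statistics," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[8] L. Zhou, V. Y. F. Tan and M. Motani, "Second-order asymptotically optimal statistical classification," arXiv:1806.00739, 2018.

[9] D. Huang and S. Meyn, "Classification with high-dimensional sparse samples," arXiv:1202.1574, 2012.

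[10] F. Shahrivari and N. Zlatanov, "On supervised classification of feature vectors with independent and non-identically distributed elements," arXiv:2008.00190, 2020.

[11] N. Merhav, "Universal decoding using a noisy codebook," arXiv:1609.00549, 2016.

[12] E. Greenshtein and J. Park, "Application of non parametric empirical Bayes estimation to high dimensional classification," *J. Mach. Learn. Res.*, vol. 10, 2009.

[13] L. H. Dicker and S. D. Zhao, "Nonparametric empirical Bayes and maximum likelihood estimation for high-dimensional data analysis," arXiv:1407.2635, 2014.

[14] H. Robbins, "Asymptotically subminimax solutions of compound statistical decision problems," *Proc. Second Berkeley Symp.*, 1951.

[15] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú and M. J. Weinberger, "Universal discrete denoising: known channel," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[16] L. Brown, E. Greenshtein and Y. Ritov, "The Poisson compound decision problem revisited," arXiv:1006.4582, 2010.

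[17] I. J. Good and G. H. Toulmin, "The number of new species, and the increase in population coverage, when a sample is increased," *Biometrika*, vol. 43, 1956.

[18] N. Merhav, G. Kaplan, A. Lapidoth and S. Shamai, "On information rates for mismatched decoders," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[19] R. Ahlswede, P. Gács and J. Körner, "Bounds on conditional probabilities with applications in multi-user communication," *Z. Wahrsch. Verw. Gebiete*, vol. 34, 1976.

[20] H. Furstenberg, "Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation," *Math. Systems Theory*, vol. 1, 1967.

[21] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[22] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge University Press, 1989.

[23] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inf. Theory*, vol. 37, 1991.
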